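\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\allowdisplaybreaks[4]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\oN}{\overline{\mathcal{N}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}

\title{Regularized Stochastic Gradient Descent Attains the Optimal Scaling Law for High-Dimensional Power-Law Random Features}
\author{Claude}
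\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power-law random features model, with data exponent $\alpha$ and target exponent $\beta$, is a standard setting for studying how the loss scales with the sample size $n$ and the number of parameters $d$. For $2\alpha>1$, momentum improves the scaling exponents of stochastic gradient descent (SGD). Ferbach et al.\ (2025) asked whether any improvement is possible in the high-dimensional regime $2\alpha<1$. This paper answers the question affirmatively and determines the best possible scaling law in that regime. We analyze one pass of SGD with a polynomially decaying step-size and a vanishing regularization term. Simultaneously for all $n$, its loss is within a constant factor of the smallest loss that any algorithm can reach from $n$ samples, at any computational cost. For every admissible $(\alpha,\beta)$ its exponent is strictly larger than that of SGD on an explicit interval of regimes $n\asymp d^{\ell}$. Its compute-optimal exponent is strictly larger whenever $\beta>1/2$. We also show that for $\beta>\alpha$ no step-size rule can replace the regularization term.
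\end{abstract}

{\bf Keywords}: Scaling laws, Random features, Stochastic gradient descent, Regularization, Lower bounds.

\section{Introduction}
\label{sec:intro}

The object of this paper is the power-law random features model
\begin{equation}
\label{eq:model}
x\sim N(0,D),\qquad y=\langle b,x\rangle,\qquad \phi=W^{\top}x .
\end{equation}
Here $D$ is the $v\times v$ diagonal matrix with entries $\mu_j=j^{-2\alpha}$, and the target $b\in\R^v$ has entries $b_j=j^{-\beta}$. The matrix $W\in\R^{v\times d}$ has independent $N(0,1/d)$ entries and is drawn once. The learner receives $n$ pairs $(\phi_t,y_t)$, generated from independent copies $x_t$ of $x$, and returns a vector $\theta\in\R^d$. Its loss is
\[
\cP(\theta)=\E_x\big(\langle\theta,\phi\rangle-y\big)^2=\|D^{1/2}(W\theta-b)\|^2 .
\]

Two kinds of exponents are attached to an algorithm. In the \emph{training regime} $n\asymp d^{\ell}$, a loss of order $d^{-\rho}$ defines the \emph{loss exponent} $\rho$. One algorithm \emph{outscales} another if its loss exponent is larger \cite{Ferbach2025}. The \emph{compute-optimal exponent} is the rate at which the loss decays in the budget $\mathfrak f=nd$ when $n$ and $d$ are chosen optimally.

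Model (\ref{eq:model}) and its variants underlie much of the theory of neural scaling laws \cite{Maloney2022,Bahri2024,Bordelon2024,Lin2024,Paquette2024}. Paquette et al.\ \cite{Paquette2024} computed the exponents of SGD over the $(\alpha,\beta)$-plane, which is divided by the line $2\alpha=1$. Above the line, the feature covariance $H=W^\top DW$ has bounded trace. Below it, $\Tr H\asymp d^{1-2\alpha}$, so a constant step-size must be $O(d^{2\alpha-1})$ for SGD to converge. Ferbach et al.\ \cite{Ferbach2025} showed that a suitably scaled momentum method outscales SGD above the line. They left open whether outscaling can occur in the \emph{high-dimensional regime} $2\alpha<1$.

We show that it can, and that the largest possible gain needs no momentum. It is achieved by the regularized iteration that starts at $\theta_1=0$ and continues with
\begin{equation}
\label{eq:alg}
\theta_{t+1}=\theta_t-\gamma_t\big[(\langle\theta_t,\phi_t\rangle-y_t)\phi_t+\lambda_t\theta_t\big],\qquad t\ge1 .
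\end{equation}
The name SGD will refer to (\ref{eq:alg}) with $\lambda_t=0$ and a constant step-size.

The regularization term controls the gradient noise. Noise that enters an eigendirection of $H$ with eigenvalue $h$ is forgotten at rate $\gamma_t(h+\lambda_t)$ instead of $\gamma_th$. The stability condition $\gamma_t\Tr H\lesssim1$ is therefore replaced by $\gamma_t\Tr\big(H^2(H+\lambda_tI)^{-1}\big)\lesssim1$. When $2\alpha<1$, most of the trace comes from small eigenvalues, and the new condition allows polynomially larger steps. The same term erases the noise of the early steps, which are taken while the loss is still large.

Our lower bound shows that nothing more can be gained. For instance, when $1/4<\alpha<1/2$, both the loss of (\ref{eq:alg}) and the best loss of any algorithm are of order
\[
n^{-\min\{2\alpha+2\beta-1,\ 4\alpha\}}+d^{-\min\{2\alpha+2\beta-1,\ 2\alpha\}},
\]
with an explicit logarithmic factor on two boundary lines. All results concern the discrete iteration and the random matrix $W$ itself.

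Section \ref{sec:results} states the results and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:prelim} contains an error decomposition and the spectral estimates. The upper bound is proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Two lemmas on Gaussian matrices are proved in the Appendix.

\section{Main Results}
\label{sec:results}

We work throughout under the following assumption.

\begin{assumption}
\label{assum:main}
We have $0<\alpha<1/2$ and $\alpha+\beta>1/2$. Moreover, $R_0d\le v\le R_1d$ for constants $1<R_0\le R_1$.
\end{assumption}

This is the high-dimensional part of the phase diagram in \cite{Paquette2024,Ferbach2025}. The condition $\alpha+\beta>1/2$ keeps the initial loss $\cP(0)$ bounded. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\alpha,\beta,R_0,R_1$ and on constants named in the statement. All statements hold for $d\ge d_0$, where $d_0$ depends on the same quantities.

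Define the exponents
\[
\zeta=\frac{2\alpha+2\beta-1}{2\alpha},\quad \bar\zeta=\min\{\zeta,2\},\quad \rho_\infty=2\alpha\min\{\zeta,1\},\quad q=\max\{2\alpha,\tfrac12\},\quad \ell_0=(1-4\alpha)_+ .
\]
They satisfy $q<1$ and $q(1-\ell_0)=2\alpha$. The smallest eigenvalue that can be resolved from $n$ samples will turn out to be of order
\begin{equation}
\label{eq:Lambda}
\Lambda_n=
\begin{cases}
n^{-2\alpha}, & 1/4<\alpha<1/2,\\
\big(\log(e+d/n)/n\big)^{1/2}, & \alpha=1/4,\\
\big(d^{1-4\alpha}/n\big)^{1/2}, & 0<\alpha<1/4 .
\end{cases}
\end{equation}
For $\alpha\neq1/4$ this equals $(d^{\ell_0}/n)^q$. For $0<\lambda\le1$, let $\psi(\lambda)=\lambda^{\bar\zeta}$ if $\zeta\ne2$ and $\psi(\lambda)=\lambda^2\log(e/\lambda)$ if $\zeta=2$. For $\lambda>1$, let $\psi(\lambda)=1$. The scaling law is
\begin{equation}
\label{eq:law}
\cL(n,d)=\psi(\Lambda_n)+F_d,\qquad F_d=d^{-2\alpha}\sum_{j=1}^dj^{-2\beta}.
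\end{equation}
The term $F_d$ is the order of $\min_\theta\cP(\theta)$. It satisfies $F_d\asymp d^{-\rho_\infty}$, with an extra factor $\log d$ when $\beta=1/2$.

Lemma \ref{lem:event} constructs an event $\Omega$, determined by $WW^\top$, with
\begin{equation}
\label{eq:prob}
\PP(\Omega^c)\le\exp(-d^{1-2\alpha}/16).
\end{equation}
The \emph{risk} of an output $\hat\theta$ is $\cR(\hat\theta)=\E[\cP(\hat\theta)\mid\Omega]$. Its loss exponent in the regime $n\asymp d^\ell$, $\ell>0$, is $\limsup_{d\to\infty}\log(1/\cR(\hat\theta))/\log d$.

The first theorem bounds the loss of the regularized iteration.

\begin{theorem}
\label{thm:upper}
Under Assumption \ref{assum:main}, there is a constant $\kappa_0\ge1$ with the following property. Fix $\kappa\ge\kappa_0$ and run (\ref{eq:alg}) with
\begin{equation}
\label{eq:schedule}
\lambda_t=\kappa\Lambda_{t+1},\qquad \gamma_t=\frac{2}{(t+3)\lambda_t}.
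\end{equation}
Then on $\Omega$, for all $n\ge1$,
\[
\E[\cP(\theta_{n+1})\mid W]\lesssim\cL(n,d).
\]
\end{theorem}

The schedule depends on neither $n$ nor $\beta$. For $\alpha>1/4$ it does not depend on $d$ either, and it reads $\gamma_t\asymp t^{2\alpha-1}$, $\lambda_t\asymp t^{-2\alpha}$. For every $\alpha\ne1/4$ we have $\gamma_t\asymp d^{2\alpha-1}(d/t)^{1-q}$. The step-size thus exceeds the stability limit of SGD by a factor of order $(d/t)^{1-q}$.

For the converse, a \emph{learning algorithm} is any measurable map that sends $(\phi_t,y_t)_{t\le n}$ and an independent random seed to a vector $\hat\theta\in\R^d$. It may depend on $\alpha,\beta,v,d$ and $n$.

\begin{theorem}
\label{thm:lower}
Under Assumption \ref{assum:main}, every learning algorithm satisfies, almost surely on $\Omega$,
\[
\E[\cP(\hat\theta)\mid WW^\top]\gtrsim\cL(n,d).
\]
Consequently, $\inf_{\hat\theta}\cR(\hat\theta)\asymp\cL(n,d)$ for all $n\ge1$.
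\end{theorem}

Theorem \ref{thm:lower} covers momentum methods, Adam, sign-based methods, multiple passes, and ridge regression with a penalty of either sign. Its only restriction is that $W$ is seen through the $n$ samples. Some such restriction is needed, since a learner who is given $W$, $D$ and $b$ can minimize $\cP$ without data.

To make the comparison with SGD self-contained, we bound its risk from below for all step-sizes up to the order of the stability limit.

\begin{theorem}
\label{thm:sgd}
Let Assumption \ref{assum:main} hold and fix $C_0>0$. Run (\ref{eq:alg}) with $\lambda_t=0$ and a constant step-size $0<\gamma\le C_0d^{2\alpha-1}$, which may depend on $n$ and $d$. Then
\[
\cR(\theta_{n+1})\gtrsim\big(1+nd^{2\alpha-1}\big)^{-\zeta}+n^{-1}+F_d .
\]
\end{theorem}

These three theorems answer the question of \cite{Ferbach2025}. Put
\[
\ell_1=\max\Big\{1-2\alpha+\frac{\rho_\infty}{\zeta},\ \rho_\infty\Big\},\qquad \ell_*=\ell_0+\frac{\rho_\infty}{q\bar\zeta}.
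\]

\begin{corollary}
\label{cor:outscale}
Under Assumption \ref{assum:main}, in the regime $n\asymp d^\ell$ the algorithm of Theorem \ref{thm:upper} has loss exponent
\[
\rho_*(\ell)=\min\big\{q\bar\zeta(\ell-\ell_0)_+,\ \rho_\infty\big\},
\]
and no learning algorithm has a larger one. It outscales SGD, for any step-sizes allowed in Theorem \ref{thm:sgd}, whenever $\ell>\ell_0$ and the exponent of SGD is below $\rho_\infty$. In particular, it does so for all $\ell$ in the nonempty interval $(\ell_0,\ell_1)$.
\end{corollary}

Both conditions in Corollary \ref{cor:outscale} are unavoidable. For $\ell\le\ell_0$ no algorithm has a positive exponent, and $\rho_\infty$ is the exponent of the best vector in $\R^d$. We turn to a fixed budget $\mathfrak f$, counting $nd$ operations for $n$ samples as in \cite{Paquette2024}.

\begin{corollary}
\label{cor:compute}
Under Assumption \ref{assum:main}, the smallest risk of any learning algorithm subject to $nd\le\mathfrak f$ is $\mathfrak f^{-\rho_{\mathsf c}+o(1)}$, where
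\[
\rho_{\mathsf c}=\frac{\rho_\infty}{1+\ell_*}=
\begin{cases}
\alpha+\beta-\frac12, & \beta\le\frac12,\\[4pt]
\dfrac{2\alpha\bar\zeta}{1+\bar\zeta}, & \beta>\frac12,\ \alpha\ge\frac14,\\[10pt]
\dfrac{\alpha\bar\zeta}{(1-2\alpha)\bar\zeta+2\alpha}, & \beta>\frac12,\ \alpha\le\frac14 .
\end{cases}
\]
The algorithm of Theorem \ref{thm:upper} attains it with $d\asymp\mathfrak f^{1/(1+\ell_*)}$. The compute-optimal exponent of SGD, with step-sizes as in Theorem \ref{thm:sgd}, is at most $\rho_\infty/(1+\ell_1)$. This is strictly smaller than $\rho_{\mathsf c}$ whenever $\beta>1/2$.
\end{corollary}

For $\beta<1/2$, the value $\rho_{\mathsf c}$ is the exponent found for SGD in \cite{Paquette2024}, so that exponent cannot be improved. For $\beta>1/2$, both the exponent and the best model size change. At $\alpha=0.4$ and $\beta=1$, for example, \cite{Paquette2024} gives SGD the loss $\mathfrak f^{-2/5}$ at $d\asymp\mathfrak f^{1/2}$. The optimum is $\mathfrak f^{-8/15}$, at $d\asymp\mathfrak f^{2/3}$.

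The last theorem shows that large steps alone do not give the guarantee of Theorem \ref{thm:upper}. It applies to (\ref{eq:alg}) with $\lambda_t=0$ and arbitrary step-sizes, including data-dependent ones.

\begin{theorem}
\label{thm:noreg}
Let Assumption \ref{assum:main} hold. Let $\theta_1=0$ and $\theta_{t+1}=\theta_t+c_t\phi_t$, where $c_t$ is any measurable real function of the first $t$ pairs. If $1\le m\le n\le d/32$ and $\cR(\theta_{m+1})\le\cP(0)/4$, then
\begin{equation}
\label{eq:noreg}
\cR(\theta_{n+1})\gtrsim\frac nm\,\Lambda_n^2 .
\end{equation}
If $\beta>\alpha$, it follows that no such iteration satisfies $\cR(\theta_{n+1})\le C\cL(n,d)$, with a constant $C$, for all $n$ and all large $d$.
\end{theorem}

\section{Related Work}
\label{sec:related}

The exponents of SGD in \cite{Paquette2024} are derived for a deterministic equivalent of the random matrix. The outscaling results of \cite{Ferbach2025} use the same equivalent together with a simplified system of differential equations, and they require $2\alpha>1$. Kim, Song and Yun \cite{Kim2026} derive a scaling law for signSGD in model (\ref{eq:model}). They report a steeper compute-optimal slope than that of SGD in regimes dominated by gradient noise. These works compute the exponents of particular methods. Theorems \ref{thm:upper} and \ref{thm:lower} identify the optimum over all methods when $2\alpha<1$.

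For summable spectra, Berthier, Bach and Gaillard \cite{Berthier2020} found the noiseless rates of SGD and showed that sampling noise can limit them. Theorem \ref{thm:noreg} is a related obstruction that holds for every step-size rule. Yarotsky \cite{Yarotsky2025} accelerates SGD for such spectra by means of long memory, and Li et al.\ \cite{Li2026} optimize step-size schedules in the presence of label noise. For spectra that are square summable but not summable, Velikanov, Kuznedelev and Yarotsky \cite{Velikanov2023} identified a phase in which constant-step SGD diverges eventually rather than at once. In our notation this is the range $1/4<\alpha<1/2$, where the schedule (\ref{eq:schedule}) is independent of $d$.

The iteration (\ref{eq:alg}) is classical. Schedules with $\gamma_t\lambda_t$ of order $1/t$ were analyzed by Tarr\`es and Yao \cite{Tarres2014}, and weight decay of this order has been used to train language models \cite{Ferbach2026}. Mao and Guo \cite{Mao2022} showed, for functional linear regression, that a regularization term damps the accumulated sample error and raises the regularity at which online learning saturates. We use this damping. We also use their way of bounding the multiplicative noise by induction on the risk, in terms of a pair of operators that correspond to our $H$ and $K=D^{1/2}WW^\top D^{1/2}$. Kahal\'e \cite{Kahale2026} obtains noiseless rates for SGD with initial regularization. The step-sizes in \cite{Tarres2014,Mao2022} are at most of order $1/\Tr H$. Proposition \ref{prop:upper} removes this restriction, which is essential when $2\alpha<1$. In batch learning, a long spectral tail is known to act as an implicit ridge penalty that a negative explicit penalty can offset \cite{Kobak2020,Tsigler2023}.

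Our lower bound uses rotation invariance to reduce to the span of the sample, an idea that goes back to \cite{Ng2004,Warmuth2005}. Resolvent approximations for the expected projection onto a random span were obtained by Derezi\'nski et al.\ \cite{Derezinski2020}. Proposition \ref{prop:span} is a one-sided version that holds for any spectrum. We apply it to the covariance $K^2$, and this produces the transition at $\alpha=1/4$.

Three questions are left open. The schedule (\ref{eq:schedule}) requires $\alpha$, and we do not give a version that adapts to it. We do not treat label noise or hidden dimensions $v\gg d$. Finally, Theorem \ref{thm:lower} does not cover a learner who has additional unlabeled data.

\section{Error Decomposition and Preliminary Results}
\label{sec:prelim}

Let $A=D^{1/2}W$ and $g=D^{1/2}b$, and write $x_t=D^{1/2}z_t$ with $z_t\sim N(0,I_v)$. Then
\[
\phi_t=A^\top z_t,\qquad y_t=\langle g,z_t\rangle,\qquad \cP(\theta)=\|g-A\theta\|^2,\qquad H=A^\top A,\qquad K=AA^\top .
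\]
Let $h_1\ge\dots\ge h_v\ge0$ be the eigenvalues of $K$, so that $h_j=0$ for $j>d$. We write $g_j=j^{-\alpha-\beta}$ for the standard coordinates of $g$, and $\hat g_j$ for its coordinates in an orthonormal eigenbasis of $K$. The symbol $\E_z$ denotes expectation over the samples with $W$ fixed.

The regularized population solution $\theta_\lambda=(H+\lambda I)^{-1}A^\top g$ has loss
\[
\cB(\lambda)=\cP(\theta_\lambda)=\|Q_\lambda g\|^2=\sum_j\frac{\lambda^2\hat g_j^2}{(h_j+\lambda)^2},\qquad Q_\lambda=\lambda(K+\lambda I)^{-1}.
\]
Comparing terms gives
\begin{equation}
\label{eq:doubling}
s^2\cB(\lambda)\le\cB(s\lambda)\le\cB(\lambda)\qquad(0<s\le1).
\end{equation}
Both the upper and the lower bound will be expressed through $\cB$. The relevant values of $\lambda$ are set by the two effective dimensions
\[
\oN(\lambda)=\sum_j\min\Big\{\frac{h_j}{\lambda},\frac{h_j^2}{\lambda^2}\Big\},\qquad
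\cN(\lambda)=\sum_j\min\Big\{1,\frac{h_j^2}{\lambda^2}\Big\}.
\]
We start by splitting the loss of (\ref{eq:alg}) into bias and variance.

\begin{lemma}
\label{lem:decomp}
Fix $W$ and run (\ref{eq:alg}) with deterministic $\gamma_t>0$ and $\lambda_t\ge0$. Put $P_t=\E_z\cP(\theta_t)$ and $a_{t,j}=\gamma_t(h_j+\lambda_t)$. Then
\begin{equation}
\label{eq:decomp}
P_t=\sum_jr_{t,j}^2\hat g_j^2+\sum_jV_{t,j},
\end{equation}
where $r_{1,j}=1$, $V_{1,j}=0$, and
\[
r_{t+1,j}=(1-a_{t,j})r_{t,j}+\gamma_t\lambda_t,\qquad
V_{t+1,j}=(1-a_{t,j})^2V_{t,j}+\gamma_t^2h_j^2\sigma_{t,j}^2
\]
for some numbers $\sigma_{t,j}^2\in[P_t,2P_t]$.
\end{lemma}

\begin{proof}
Let $e_t=g-A\theta_t$ and $\xi_t=(z_tz_t^\top-I)e_t$. Multiplying (\ref{eq:alg}) by $A$ gives
\[
e_{t+1}=\big(I-\gamma_t(K+\lambda_tI)\big)e_t+\gamma_t\lambda_tg-\gamma_tK\xi_t .
\]
Take coordinates in the eigenbasis of $K$. Given $z_1,\dots,z_{t-1}$, the variable $\xi_{t,j}$ has mean zero. By the Gaussian fourth moment formula, its conditional second moment is $\|e_t\|^2+e_{t,j}^2$. Hence $\E_ze_{t,j}=r_{t,j}\hat g_j$. The variance $V_{t,j}$ of $e_{t,j}$ follows the stated recursion with $\sigma_{t,j}^2=P_t+\E_ze_{t,j}^2$.
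\end{proof}

The next lemma extends the formula for the mean of an inverse Wishart matrix. It is proved in the Appendix.

\begin{lemma}
\label{lem:wishart}
Let $\omega_i\sim N(0,I_m)$ be finitely many independent vectors, and let $s_i\in[0,1]$ satisfy $\sum_is_i>m+1$. Then $G=\sum_is_i\omega_i\omega_i^\top$ is almost surely invertible and
\[
\E\Tr G^{-1}\le\frac{m}{\sum_is_i-m-1}.
\]
\end{lemma}

We now bring in the power laws. The following facts are immediate from Assumption \ref{assum:main} and the definitions:
\begin{equation}
\label{eq:facts}
1\le\|g\|^2\lesssim1,\qquad d^{-\rho_\infty}\le F_d\asymp d^{-2\alpha}\|b\|^2,\qquad \sum_{j>v}j^{-2\alpha-2\beta}\lesssim F_d .
\end{equation}
Since $\psi(\lambda)\lesssim\lambda^{\min\{\zeta,1\}}$, we also have
\begin{equation}
\label{eq:psifloor}
\psi(\lambda)\lesssim F_d\qquad\text{whenever }\lambda\lesssim d^{-2\alpha}.
\end{equation}
The properties of $W$ that we need are collected in one lemma, whose proof is also in the Appendix.

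\begin{lemma}
\label{lem:event}
Under Assumption \ref{assum:main}, there is an event $\Omega$, determined by $WW^\top$ and satisfying (\ref{eq:prob}), on which:
\begin{enumerate}
\item[(i)] $h_j\lesssim\mu_j$ for all $j$, and $h_j\ge\mu_j/16$ for $j\le d/4$;
\item[(ii)] $\min_\theta\cP(\theta)\gtrsim F_d$;
\item[(iii)] $\cB(\lambda)\asymp\psi(\lambda)+F_d$ for all $\lambda>0$.
\end{enumerate}
\end{lemma}

Part (iii) gives $\cB(\Lambda_n)\asymp\cL(n,d)$. The upper and lower bounds match because both effective dimensions reach order $n$ at the same scale $\Lambda_n$.

\begin{lemma}
\label{lem:dim}
Under Assumption \ref{assum:main}, there are constants $C_1\ge1$ and $\delta\in(0,1]$ such that on $\Omega$:
\begin{enumerate}
\item[(i)] $\oN(\kappa\Lambda_n)\le C_1n/\kappa$ for all $n\ge1$ and $\kappa\ge1$;
\item[(ii)] $\cN(\delta\Lambda_n)\ge2n+2$ for $1\le n\le d/32$.
\end{enumerate}
\end{lemma}

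\begin{proof}
Since $2\alpha<1$, Lemma \ref{lem:event}(i) gives, in each of the three cases of (\ref{eq:Lambda}),
\[
\sum_{j\le n}h_j\lesssim\min\{n,d\}^{1-2\alpha}\le n\Lambda_n,\qquad
\sum_{j>n}h_j^2\lesssim\sum_{n<j\le d}j^{-4\alpha}\lesssim n\Lambda_n^2 .
\]
Part (i) follows from $\oN(\lambda)\le\lambda^{-1}\sum_{j\le n}h_j+\lambda^{-2}\sum_{j>n}h_j^2$.

For $n\le d/32$, Lemma \ref{lem:event}(i) also gives
\[
\sum_{j\ge4n}h_j^2\ge\frac1{256}\int_{4n}^{d/4}s^{-4\alpha}\,ds\gtrsim n\Lambda_n^2 .
\]
For the last step, restrict the integral to $[4n,8n]$ if $\alpha>1/4$ and to $[d/8,d/4]$ if $\alpha<1/4$. If $\alpha=1/4$, use $\log(d/(16n))\gtrsim\log(e+d/n)$. Choose $\delta$ so that $\lambda=\delta\Lambda_n$ satisfies $\sum_{j\ge4n}h_j^2\ge4n\lambda^2$. If $h_{4n}\ge\lambda$, the first $4n$ terms of $\cN(\lambda)$ equal one. Otherwise $\cN(\lambda)\ge\lambda^{-2}\sum_{j\ge4n}h_j^2$. In both cases $\cN(\lambda)\ge4n\ge2n+2$.
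\end{proof}

\section{Analysis for the Regularized Algorithm}
\label{sec:upper}

We first show that the iteration tracks the loss of $\theta_{\lambda_t}$. The following proposition holds for arbitrary $A$ and $g$, and it places no condition on $\Tr H$.

\begin{proposition}
\label{prop:upper}
Let $\lambda_t>0$ be nonincreasing, with $(t+1)\lambda_t$ nondecreasing and
\begin{equation}
\label{eq:stab}
\oN(\lambda_t)\le\frac{t+3}{16}\qquad\text{for all }t\ge1 .
\end{equation}
Then (\ref{eq:alg}) with $\gamma_t=2/((t+3)\lambda_t)$ satisfies $P_t\le8\cB(\lambda_t)$ for all $t\ge1$.
\end{proposition}

\begin{proof}
Put $\eta_t=\gamma_t\lambda_t=2/(t+3)\le1/2$, so that (\ref{eq:stab}) reads $\eta_t\oN(\lambda_t)\le1/8$. If $h_j\ge\lambda_t$, then $\gamma_th_j\le\eta_t\oN(\lambda_t)\le1/8$. If $h_j<\lambda_t$, then $\gamma_th_j\le\eta_t$. Hence $\eta_t\le a_{t,j}\le1$. Moreover, $\oN(\lambda_1)\le1/4$ forces $h_1\le\lambda_1$. Finally,
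\begin{equation}
\label{eq:slow}
\frac{\lambda_{t+1}}{\lambda_t}\ \ge\ \frac{\eta_{t+1}\lambda_{t+1}}{\eta_t\lambda_t}\ \ge\ \frac{t+3}{t+4}\cdot\frac{t+1}{t+2}\ \ge\ \frac{t+1}{t+3}=1-\eta_t .
\end{equation}

We begin with the bias and claim that $0\le r_{t,j}\le1$ and $h_jr_{t,j}\le\lambda_t$. This holds at $t=1$. If it holds at $t$, then $0\le r_{t+1,j}\le1-a_{t,j}+\eta_t\le1$, and by (\ref{eq:slow}),
\[
h_jr_{t+1,j}\le(1-\eta_t-\gamma_th_j)\lambda_t+\eta_th_j=(1-\eta_t)\lambda_t\le\lambda_{t+1}.
\]
The claim implies $r_{t,j}\le2\lambda_t/(h_j+\lambda_t)$, and therefore
\begin{equation}
\label{eq:bias}
\sum_jr_{t,j}^2\hat g_j^2\le4\cB(\lambda_t).
\end{equation}

For the variance, we prove by induction on $t$ that, for all $j$,
\begin{equation}
\label{eq:var}
V_{t,j}\le32\,U_{t,j},\qquad\text{where}\quad U_{t,j}=\gamma_t\cB(\lambda_t)\frac{h_j^2}{h_j+\lambda_t}.
\end{equation}
This is trivial at $t=1$. Suppose that it holds at $t$. We have $\sum_jU_{t,j}\le\eta_t\oN(\lambda_t)\cB(\lambda_t)\le\cB(\lambda_t)/8$, so (\ref{eq:decomp}) and (\ref{eq:bias}) give
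\begin{equation}
\label{eq:Pt}
P_t\le8\cB(\lambda_t).
\end{equation}
Thus $\gamma_t^2h_j^2\sigma_{t,j}^2\le16\gamma_t^2h_j^2\cB(\lambda_t)=16a_{t,j}U_{t,j}$. Using $(1-a_{t,j})^2\le(1-\eta_t)(1-a_{t,j})$ and $16\le32(1-\eta_t)$, we obtain
\[
V_{t+1,j}\le32(1-\eta_t)(1-a_{t,j})U_{t,j}+32(1-\eta_t)a_{t,j}U_{t,j}=32(1-\eta_t)U_{t,j}.
\]
On the other hand, $\lambda_{t+1}\le\lambda_t$, (\ref{eq:doubling}) and (\ref{eq:slow}) give
\[
U_{t+1,j}\ge\frac{\gamma_{t+1}\lambda_{t+1}^2}{\gamma_t\lambda_t^2}\,U_{t,j}=\frac{\eta_{t+1}\lambda_{t+1}}{\eta_t\lambda_t}\,U_{t,j}\ge(1-\eta_t)U_{t,j}.
\]
So (\ref{eq:var}) holds at $t+1$. Consequently (\ref{eq:Pt}) holds for every $t$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
In each case of (\ref{eq:Lambda}), $\Lambda_n$ is nonincreasing and $n\Lambda_n$ is nondecreasing. For $\alpha=1/4$ the latter holds because $s\mapsto s\log(e+d/s)$ has derivative $\log(e+d/s)-d/(es+d)>0$. Hence $\lambda_t=\kappa\Lambda_{t+1}$ has the monotonicity required in Proposition \ref{prop:upper}. With $\kappa_0=16C_1$, Lemma \ref{lem:dim}(i) gives (\ref{eq:stab}) on $\Omega$. Proposition \ref{prop:upper}, (\ref{eq:doubling}) and Lemma \ref{lem:event}(iii) then yield
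\[
P_{n+1}\le8\cB(\kappa\Lambda_{n+2})\le8\kappa^2\cB(\Lambda_n)\lesssim\cL(n,d),
\]
as claimed. \qed

\section{Analysis for the Lower Bounds}
\label{sec:lower}

The matrix $A$ maps $\spn\{\phi_1,\dots,\phi_n\}$ onto
\[
\mathcal S_n=\spn\{Kz_1,\dots,Kz_n\}.
\]
The smallest loss within the span of the observed features is therefore $\dist(g,\mathcal S_n)^2$. We first bound this distance, again for an arbitrary fixed $A$.

Suppose that $\cN(\lambda)\ge2n+2$ and $1\le m\le n$. Let $\omega_1,\dots,\omega_v\in\R^m$ be the rows of the matrix $Z=[z_1,\dots,z_m]$ written in the eigenbasis of $K$. They are independent $N(0,I_m)$ vectors. Put
\begin{equation}
\label{eq:G}
s_i=\min\{1,h_i^2/\lambda^2\},\qquad G=\sum_is_i\omega_i\omega_i^\top,\qquad G_j=\sum_{i\ne j}s_i\omega_i\omega_i^\top .
\end{equation}
The matrix $G_j$ is independent of $\omega_j$, and $\sum_{i\ne j}s_i\ge2n+1$. Lemma \ref{lem:wishart} gives
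\begin{equation}
\label{eq:leverage}
\E_z\,\omega_j^\top G^{-1}\omega_j\le\E_z\,\omega_j^\top G_j^{-1}\omega_j=\E_z\Tr G_j^{-1}\le\frac{m}{2n-m}\le\frac mn .
\end{equation}

\begin{proposition}
\label{prop:span}
If $\cN(\lambda)\ge2n+2$, then $\E_z\dist(w,\mathcal S_n)^2\ge\|Q_\lambda w\|^2$ for every fixed $w\in\R^v$.
\end{proposition}

\begin{proof}
Take $m=n$ in (\ref{eq:G}). Let $\Pi$ be the orthogonal projection onto $\mathcal S_n$, written in the eigenbasis of $K$. Replacing $\omega_j$ by $-\omega_j$ preserves the law of $Z$ and changes the sign of $\Pi_{ij}$ for $i\ne j$. Hence $\E_z\Pi$ is diagonal. The entry $1-\Pi_{jj}$ is the squared distance from the $j$-th basis vector to $\mathcal S_n$. Since $h_i^2\ge\lambda^2s_i$,
\begin{align*}
1-\Pi_{jj}&=\min_{u\in\R^n}\Big\{(1-h_j\langle\omega_j,u\rangle)^2+\sum_{i\ne j}h_i^2\langle\omega_i,u\rangle^2\Big\}\\
&\ge\min_{u\in\R^n}\Big\{(1-h_j\langle\omega_j,u\rangle)^2+\lambda^2u^\top G_ju\Big\}
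=\frac{1}{1+\lambda^{-2}h_j^2\,\omega_j^\top G_j^{-1}\omega_j}.
\end{align*}
Jensen's inequality and (\ref{eq:leverage}) give $\E_z(1-\Pi_{jj})\ge\lambda^2/(\lambda^2+h_j^2)\ge\lambda^2/(\lambda+h_j)^2$. Thus $\E_z(I-\Pi)\succeq Q_\lambda^2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
If $n>d/32$, then $\Lambda_n\lesssim d^{-2\alpha}$, so $\cL(n,d)\lesssim F_d$ by (\ref{eq:psifloor}). In this case Lemma \ref{lem:event}(ii) suffices. Assume now that $n\le d/32$.

Let $O$ be a Haar distributed $d\times d$ orthogonal matrix, independent of everything else. The matrix $WO$ has the same law as $W$, and $(WO)(WO)^\top=WW^\top$. We may therefore run the algorithm in the model with matrix $WO$. There it receives the pairs $(O^\top\phi_t,y_t)$, where $\phi_t=A^\top z_t$, and its output has loss $\|g-AO\hat\theta\|^2$.

Condition on $W$, on $z_1,\dots,z_n$ and on the seed. Let $\Pi_0$ be the orthogonal projection onto $\spn\{\phi_1,\dots,\phi_n\}$, and let $S=2\Pi_0-I$. The matrix $SO$ is again Haar distributed. Since $S\phi_t=\phi_t$, replacing $O$ by $SO$ changes neither the data nor the output $\hat\theta$. By convexity,
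\begin{align*}
\E_O\|g-AO\hat\theta\|^2&=\tfrac12\E_O\big[\|g-AO\hat\theta\|^2+\|g-ASO\hat\theta\|^2\big]\\
&\ge\E_O\|g-A\Pi_0O\hat\theta\|^2\ \ge\ \dist(g,\mathcal S_n)^2 .
\end{align*}
Take the expectation over the samples and the seed. On $\Omega$, Lemma \ref{lem:dim}(ii) allows us to apply Proposition \ref{prop:span} with $\lambda=\delta\Lambda_n$ and $w=g$. The expected loss is then at least
\[
\cB(\delta\Lambda_n)\ge\delta^2\cB(\Lambda_n)\gtrsim\cL(n,d).
\]
The last assertion of the theorem follows from this bound and Theorem \ref{thm:upper}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sgd}.}
Lemma \ref{lem:event}(ii) gives $\cR(\theta_{n+1})\gtrsim F_d$. Put $\tau=\gamma n$, $k=\lceil(1+\tau)^{1/(2\alpha)}\rceil$ and $f(h)=16^{-\tau h}$. For large $d$ we have $\gamma h_1\le1/2$ on $\Omega$. Since $1-s\ge4^{-s}$ on $[0,1/2]$, it follows that $(1-\gamma h_j)^{2n}\ge f(h_j)$. The bias term of (\ref{eq:decomp}) thus gives $P_{n+1}\ge g^\top f(K)g$ on $\Omega$.

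We average this bound over $W$. Changing the sign of a row of $W$ preserves its law, so $\E f(K)$ is diagonal in the standard basis. Since $f$ is convex and $\E K=D$,
\[
\E f(K)_{jj}\ge\E f(K_{jj})\ge f(\mu_j),
\]
and $f(\mu_j)\ge1/16$ for $j\ge k$. Because $0\le g^\top f(K)g\le\|g\|^2$, we obtain
\[
\cR(\theta_{n+1})\ge\frac1{16}\sum_{j\ge k}j^{-2\alpha-2\beta}-\frac1{16}\sum_{j>v}j^{-2\alpha-2\beta}-\|g\|^2\,\PP(\Omega^c).
\]
The first sum is of order $(1+\tau)^{-\zeta}$. By (\ref{eq:facts}) and (\ref{eq:prob}), the subtracted terms are $\lesssim F_d\lesssim\cR(\theta_{n+1})$. Hence
\begin{equation}
\label{eq:sgdbias}
\cR(\theta_{n+1})\gtrsim(1+\tau)^{-\zeta}\gtrsim(1+nd^{2\alpha-1})^{-\zeta}.
\end{equation}

It remains to prove $\cR(\theta_{n+1})\gtrsim1/n$. If $\tau<1$, this follows from (\ref{eq:sgdbias}). If $k>d/8$, then $\tau\gtrsim d^{2\alpha}$, so $n\gtrsim d$ and $1/n\lesssim F_d$. Suppose that $\tau\ge1$ and $k\le d/8$, and fix $W$ in $\Omega$. The bias term gives $P_t\ge16^{-\gamma(t-1)h_1}\|g\|^2\gtrsim1$ whenever $t-1\le1/\gamma$. As $n\ge1/\gamma$, we get $\sum_{t\le n}P_t\gtrsim1/\gamma$. For $k\le j\le2k$, Lemma \ref{lem:event}(i) gives $h_j\asymp1/\tau$. The variance recursion of Lemma \ref{lem:decomp} then yields
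\[
V_{n+1,j}\ge\gamma^2h_j^2f(h_j)\sum_{t\le n}P_t\gtrsim\frac{\gamma}{\tau^2}=\frac1{n\tau}.
\]
Summing over these $j$ and using $k\ge\tau$ gives $P_{n+1}\gtrsim1/n$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:outscale}.}
For $n\asymp d^\ell$ we have $\Lambda_n=d^{-q(\ell-\ell_0)+o(1)}$, and so $\cL(n,d)=d^{-\rho_*(\ell)+o(1)}$. Theorems \ref{thm:upper} and \ref{thm:lower} give the first assertion. By Theorem \ref{thm:sgd}, the exponent of SGD satisfies
\begin{equation}
\label{eq:sgdexp}
\rho_{\rm SGD}\le\min\{\zeta(\ell-1+2\alpha)_+,\ \ell,\ \rho_\infty\}.
\end{equation}
This is below $\rho_\infty$ when $\ell<\ell_1$, and $\ell_1>1-2\alpha>\ell_0$.

Now let $\ell>\ell_0$ and $\rho_{\rm SGD}<\rho_\infty$. If $\rho_*(\ell)=\rho_\infty$, we are done. Otherwise $0<\rho_*(\ell)=q\bar\zeta(\ell-\ell_0)<\rho_\infty\le2\alpha\bar\zeta$, which forces $\ell<1$. Then
\[
q(\ell-\ell_0)=2\alpha-q(1-\ell)>(\ell-1+2\alpha)_+ .
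\]
Together with (\ref{eq:sgdexp}), this settles the case $\zeta\le2$. If $\zeta>2$ and $\alpha>1/4$, then $\rho_*(\ell)=4\alpha\ell>\ell\ge\rho_{\rm SGD}$. If $\zeta>2$ and $\alpha\le1/4$, then $\rho_*(\ell)=\ell-1+4\alpha<2\alpha$. In that case $\ell<1-2\alpha$, and $\rho_{\rm SGD}\le0<\rho_*(\ell)$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:compute}.}
The bounds in Theorems \ref{thm:upper}--\ref{thm:sgd} are nonincreasing in $n$, so we may take $d=\mathfrak f^{s}$ and $n\asymp\mathfrak f^{1-s}$ with $s\in[0,1]$. Up to factors logarithmic in $\mathfrak f$, the law $\cL(n,d)$ then decays in $\mathfrak f$ with exponent
\[
\min\big\{q\bar\zeta(1-(1+\ell_0)s)_+,\ \rho_\infty s\big\}.
\]
The first entry is nonincreasing and the second is increasing. They meet at $s=1/(1+\ell_*)$, which gives $\rho_{\mathsf c}$. The three cases follow from $q(1-\ell_0)=2\alpha$. For SGD, Theorem \ref{thm:sgd} gives the exponent bound
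\[
\min\big\{\zeta(1-(2-2\alpha)s)_+,\ 1-s,\ \rho_\infty s\big\},
\]
whose maximum is $\rho_\infty/(1+\ell_1)$.

Let $\beta>1/2$, that is, $\zeta>1$. Then
\[
\ell_*=1-\min\{1,4\alpha\}(1-1/\bar\zeta),\qquad \ell_1=\max\{1-2\alpha(1-1/\zeta),\ 2\alpha\}.
\]
If $\zeta\le2$, then $\ell_*<\ell_1$ because $\min\{1,4\alpha\}>2\alpha$. If $\zeta>2$ and $\alpha>1/4$, then $\ell_*=1/2<2\alpha\le\ell_1$. If $\zeta>2$ and $\alpha\le1/4$, then $\ell_*=1-2\alpha<\ell_1$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:noreg}.}
In this proof, $\E$ denotes expectation conditional on $\Omega$. Let $\lambda=\delta\Lambda_n$, so that $\cN(\lambda)\ge2n+2$ on $\Omega$. Since $A\theta_{n+1}\in\mathcal S_n$, Proposition \ref{prop:span} gives $\cR(\theta_{n+1})\ge\E\|Q_\lambda g\|^2$. We also have
\[
A\theta_{n+1}-A\theta_{m+1}\in\spn\{Kz_{m+1},\dots,Kz_n\}.
\]
Given $W$, this is the span of at most $n$ vectors that are independent of the first $m$ samples. Applying Proposition \ref{prop:span} conditionally on those samples gives $\cR(\theta_{n+1})\ge\E\|Q_\lambda(g-A\theta_{m+1})\|^2$. The two bounds imply
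\begin{equation}
\label{eq:early}
\E\|Q_\lambda A\theta_{m+1}\|^2\le4\cR(\theta_{n+1}).
\end{equation}

Next we bound the left side from below. With the notation (\ref{eq:G}) and $c=(c_1,\dots,c_m)^\top$, we have $A\theta_{m+1}=KZc$. Since $s_i\le4h_i^2/(h_i+\lambda)^2$,
\[
c^\top Gc\le4\lambda^{-2}\|Q_\lambda A\theta_{m+1}\|^2 .
\]
Let $p=Z^\top Kg=\sum_jh_j\hat g_j\omega_j$. Changing the sign of one $\omega_j$ leaves $G$ unchanged, so the cross terms in $p^\top G^{-1}p$ have mean zero. By (\ref{eq:leverage}) and $h_1\lesssim1$, we get $\E\,p^\top G^{-1}p\lesssim m/n$. The hypothesis at time $m$ gives
\[
\E\langle p,c\rangle=\E\langle g,A\theta_{m+1}\rangle\ge\|g\|^2-\|g\|\,\cR(\theta_{m+1})^{1/2}\ge\tfrac12\|g\|^2\ge\tfrac12 .
\]
By the Cauchy--Schwarz inequality and (\ref{eq:early}),
\[
\frac14\le\E\big[p^\top G^{-1}p\big]\,\E\big[c^\top Gc\big]\lesssim\frac{m}{n\lambda^2}\,\cR(\theta_{n+1}).
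\]
This proves (\ref{eq:noreg}).

Finally, let $\beta>\alpha$ and suppose that $\cR(\theta_{n+1})\le C\cL(n,d)$ for all $n$ and all large $d$. Fix $\varepsilon>0$ with $C\psi(\varepsilon)\le1/8$, and let $m$ be the first index with $\Lambda_m\le\varepsilon$. Then $m=d^{\ell_0+o(1)}$. Since $F_d\to0$, we have $\cR(\theta_{m+1})\le1/4\le\cP(0)/4$ for large $d$. At $n=\lfloor d/32\rfloor$, (\ref{eq:noreg}) gives
\[
\cR(\theta_{n+1})\ge d^{1-4\alpha-\ell_0+o(1)}=d^{-(4\alpha-1)_++o(1)},
\]
whereas $\cL(n,d)=d^{-\rho_\infty+o(1)}$. This is a contradiction, because $\rho_\infty=\min\{2\alpha+2\beta-1,2\alpha\}>(4\alpha-1)_+$. \qed

\begin{thebibliography}{99}

\bibitem{Bahri2024}
Y.~Bahri, E.~Dyer, J.~Kaplan, J.~Lee, and U.~Sharma.
Explaining neural scaling laws.
\emph{Proceedings of the National Academy of Sciences}, 121, 2024.

\bibitem{Berthier2020}
R.~Berthier, F.~Bach, and P.~Gaillard.
Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model.
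In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{Bordelon2024}
B.~Bordelon, A.~Atanasov, and C.~Pehlevan.
A dynamical model of neural scaling laws.
In \emph{International Conference on Machine Learning}, 2024.

\bibitem{Davidson2001}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~I, pages 317--366. North-Holland, 2001.

\bibitem{Derezinski2020}
M.~Derezi\'nski, F.~Liang, Z.~Liao, and M.~W. Mahoney.
Precise expressions for random projections: Low-rank approximation and randomized Newton.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{Ferbach2025}
D.~Ferbach, K.~Everett, G.~Gidel, E.~Paquette, and C.~Paquette.
Dimension-adapted momentum outscales SGD.
arXiv:2505.16098, 2025.

\bibitem{Ferbach2026}
D.~Ferbach et al.
Logarithmic-time schedules for scaling language models with momentum.
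Preprint, 2026.

\bibitem{Kahale2026}
N.~Kahal\'e.
Stochastic gradient descent with initial regularization.
arXiv:2608.22953, 2026.

\bibitem{Kim2026}
J.~Kim, D.~Song, and C.~Yun.
Scaling laws of SignSGD in linear regression: When does it outperform SGD?
arXiv:2603.02069, 2026.

\bibitem{Kobak2020}
D.~Kobak, J.~Lomond, and B.~Sanchez.
The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization.
\emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem{Li2026}
B.~Li, Z.~Wang, F.~Chen, S.~Zhao, R.~Zheng, and L.~Wu.
Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay.
arXiv:2602.06797, 2026.

\bibitem{Lin2024}
L.~Lin, J.~Wu, S.~M. Kakade, P.~L. Bartlett, and J.~D. Lee.
Scaling laws in linear regression: Compute, parameters, and data.
In \emph{Advances in Neural Information Processing Systems}, 2024.

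\bibitem{Maloney2022}
A.~Maloney, D.~A. Roberts, and J.~Sully.
A solvable model of neural scaling laws.
arXiv:2210.16859, 2022.

\bibitem{Mao2022}
Y.~Mao and Z.-C. Guo.
Online regularized learning algorithm for functional data.
arXiv preprint, 2022.

\bibitem{Ng2004}
A.~Y. Ng.
Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance.
In \emph{International Conference on Machine Learning}, 2004.

\bibitem{Paquette2024}
E.~Paquette, C.~Paquette, L.~Xiao, and J.~Pennington.
4+3 phases of compute-optimal neural scaling laws.
In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{Tarres2014}
P.~Tarr\`es and Y.~Yao.
Online learning as stochastic approximation of regularization paths: Optimality and almost-sure convergence.
\emph{IEEE Transactions on Information Theory}, 60(9):5716--5735, 2014.

\bibitem{Tsigler2023}
A.~Tsigler and P.~L. Bartlett.
Benign overfitting in ridge regression.
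\emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem{Velikanov2023}
M.~Velikanov, D.~Kuznedelev, and D.~Yarotsky.
A view of mini-batch SGD via generating functions: Conditions of convergence, phase transitions, benefit from negative momenta.
In \emph{International Conference on Learning Representations}, 2023.

\bibitem{Warmuth2005}
M.~K. Warmuth and S.~V.~N. Vishwanathan.
Leaving the span.
In \emph{Conference on Learning Theory}, 2005.

\bibitem{Yarotsky2025}
D.~Yarotsky.
Corner gradient descent.
arXiv:2504.12519, 2025.

\end{thebibliography}

\section{Appendix}

We prove the two lemmas on Gaussian matrices stated in Section \ref{sec:prelim}.

\subsection{Proof of Lemma \ref{lem:wishart}}

Let $G_\varepsilon=G+\varepsilon I$ with $\varepsilon>0$. The vector field $\omega_i\mapsto G_\varepsilon^{-1}\omega_i$ is smooth, and it grows at most polynomially together with its derivatives. Gaussian integration by parts gives
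\[
\E\,\omega_i^\top G_\varepsilon^{-1}\omega_i
=\E\Big[\Tr G_\varepsilon^{-1}-s_i\,(\Tr G_\varepsilon^{-1})\,\omega_i^\top G_\varepsilon^{-1}\omega_i-s_i\,\omega_i^\top G_\varepsilon^{-2}\omega_i\Big].
\]
Multiply by $s_i$ and sum over $i$. We have $s_i^2\le s_i$ and
\[
\sum_is_i\,\omega_i^\top G_\varepsilon^{-1}\omega_i=\Tr(G_\varepsilon^{-1}G)\le m,\qquad
\sum_is_i\,\omega_i^\top G_\varepsilon^{-2}\omega_i=\Tr(G_\varepsilon^{-2}G)\le\Tr G_\varepsilon^{-1}.
\]
Therefore $m\ge\big(\sum_is_i-m-1\big)\,\E\Tr G_\varepsilon^{-1}$. Letting $\varepsilon\downarrow0$, monotone convergence gives both assertions. \qed

\subsection{Proof of Lemma \ref{lem:event}}

We use three standard bounds. First, let $\Gamma$ be a $k\times l$ matrix with independent $N(0,1)$ entries, where $k\le l$. Then each of the events
\[
\sigma_{\max}(\Gamma)>\sqrt l+\sqrt k+s,\qquad \sigma_{\min}(\Gamma)<\sqrt l-\sqrt k-s
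\]
has probability at most $e^{-s^2/2}$ \cite[Theorem II.13]{Davidson2001}. Second, $\PP(|\chi^2_l/l-1|>s)\le2e^{-ls^2/8}$ for $0<s\le1$. Third, a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.

\medskip
\noindent\emph{Step 1: the event.} Let $M=WW^\top$, so that $K=D^{1/2}MD^{1/2}$. For $1\le k\le v$, define $u^{(k)},w^{(k)}\in\R^v$ by
\[
u^{(k)}_j=\mu_j^{-1}g_j\,\mathbf 1\{j\le k\},\qquad w^{(k)}_j=g_j\min\{1,\mu_k^2/\mu_j^2\}.
\]
Let $\Omega$ be the event on which the following hold, with a constant $C_2$ chosen below:
\begin{enumerate}
\item[(a)] $\|M\|\le(\sqrt{R_1}+2)^2$, and the leading principal block of $M$ of order $\lfloor d/4\rfloor$ is $\succeq I/16$;
\item[(b)] $\dist(b,\ran M)^2\ge\frac14(1-R_0^{-1})\|b\|^2$;
\item[(c)] $\|(K-D)u\|\le C_2d^{-\alpha}\|D^{1/2}u\|$ whenever $u$ is one of the $2v$ vectors $u^{(k)},w^{(k)}$.
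\end{enumerate}
All three conditions depend only on $M$.

Apply the singular value bounds to $\sqrt d\,W^\top$ with $s=\sqrt d$, and to the first $\lfloor d/4\rfloor$ rows of $\sqrt d\,W$ with $s=\sqrt d/4$. They show that (a) fails with probability at most $2e^{-d/32}$.

The range of $M$ is a uniformly distributed $d$-dimensional subspace of $\R^v$. Hence $\dist(b,\ran M)^2/\|b\|^2$ has the law of $\sum_{j>d}\xi_j^2/\sum_{j\le v}\xi_j^2$, where $\xi\sim N(0,I_v)$. Outside an event of probability exponentially small in $d$, the numerator is at least $(v-d)/2$ and the denominator is at most $2v$. This gives (b).

For (c), fix $u$ and put $\bar u=D^{1/2}u/\|D^{1/2}u\|$ and $\Pi_1=I-\bar u\bar u^\top$. The vector $\chi=W^\top\bar u\sim N(0,I_d/d)$ is independent of $\Pi_1W$, and
\[
(M-I)\bar u=(\|\chi\|^2-1)\bar u+\Pi_1W\chi .
\]
Given $\chi$, the last term has the law of $d^{-1/2}\|\chi\|\,\Pi_1\xi$. Outside an event of probability $3\exp(-d^{1-2\alpha}/8)$, we have
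\[
\big|\|\chi\|^2-1\big|\le d^{-\alpha},\qquad
\|D^{1/2}\Pi_1\xi\|\le(\Tr D)^{1/2}+d^{1/2-\alpha}\lesssim d^{1/2-\alpha}.
\]
Since $\|D\|\le1$, these bounds give $\|D^{1/2}(M-I)\bar u\|\le C_2d^{-\alpha}$ for a suitable $C_2$, which is (c) for $u$. A union bound over (a), (b) and the $2v$ vectors proves (\ref{eq:prob}) for large $d$.

\medskip
\noindent\emph{Step 2: parts (i) and (ii).} We have $K\preceq\|M\|D$, so (a) gives $h_j\lesssim\mu_j$. By (a), the leading block of $K$ of order $\lfloor d/4\rfloor$ dominates that of $D/16$. Cauchy interlacing then gives $h_j\ge\mu_j/16$ for $j\le d/4$. Since $\ran W=\ran M$, condition (b) and (\ref{eq:facts}) give
\[
\cP(\theta)\ge\mu_v\|W\theta-b\|^2\gtrsim d^{-2\alpha}\|b\|^2\asymp F_d\qquad\text{for all }\theta .
\]

\medskip
\noindent\emph{Step 3: part (iii).} Splitting the sum at $j=\lambda^{-1/(2\alpha)}$ and comparing with integrals shows that
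\[
\sum_{j\ge1}j^{-2\alpha-2\beta}\min\{1,\lambda^2j^{4\alpha}\}\asymp\psi(\lambda).
\]
Let $\cB_0(\lambda)=\sum_{j\le v}g_j^2\min\{1,\lambda^2/\mu_j^2\}$ be the part of this sum with $j\le v$. By (\ref{eq:facts}), $\cB_0(\lambda)+F_d\asymp\psi(\lambda)+F_d$.

Consider first $\lambda=\mu_k$, and write $u=u^{(k)}$ and $w=w^{(k)}$. Since $\|Q_\lambda\|\le1$ and $\|Q_\lambda K\|\le\lambda$,
\[
\|Q_\lambda g\|\le\|g-Du\|+\|(K-D)u\|+\lambda\|u\| .
\]
Here $\|g-Du\|^2+\lambda^2\|u\|^2=\cB_0(\lambda)$ and $\|D^{1/2}u\|\le\|b\|$. Condition (c) therefore gives $\cB(\lambda)\lesssim\cB_0(\lambda)+F_d$.

In the other direction, the identity $g=(I+K/\lambda)Q_\lambda g$ gives
\[
\cB_0(\lambda)=\langle w,g\rangle\le\big(\|w\|+\lambda^{-1}\|Dw\|+\lambda^{-1}\|(K-D)w\|\big)\,\cB(\lambda)^{1/2}.
\]
For $0\le s\le1$, the definition of $w$ gives $\lambda^{-2s}\|D^sw\|^2\le\cB_0(\lambda)$. The first two terms in the bracket are thus at most $\cB_0(\lambda)^{1/2}$. By (c) and $\lambda\ge\mu_v\gtrsim d^{-2\alpha}$, the third is at most
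\[
C_2d^{-\alpha}\lambda^{-1/2}\cB_0(\lambda)^{1/2}\lesssim\cB_0(\lambda)^{1/2}.
\]
Hence $\cB(\lambda)\gtrsim\cB_0(\lambda)$. Part (ii) gives $\cB(\lambda)=\cP(\theta_\lambda)\gtrsim F_d$ for every $\lambda$. This proves (iii) at $\lambda=\mu_1,\dots,\mu_v$.

Since $\mu_k/\mu_{k+1}\le2$, and $\cB_0$ satisfies (\ref{eq:doubling}) just as $\cB$ does, the estimate extends to $\mu_v\le\lambda\le1$. For $\lambda>1$, we have $1\lesssim\cB(1)\le\cB(\lambda)\le\|g\|^2\lesssim1$ and $\psi(\lambda)+F_d\asymp1$. For $\lambda<\mu_v$, (\ref{eq:psifloor}) gives $F_d\lesssim\cB(\lambda)\le\cB(\mu_v)\lesssim F_d$ and $\psi(\lambda)\lesssim F_d$. Thus (iii) holds for all $\lambda>0$. \qed

\end{document}
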